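# A Short Proof of the Primal-Dual Guarantee for P2P Streaming Capacity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sengupta, Liu, Chen, Chiang, Li, and Chou proved that the capacity of a peer-to-peer (P2P) streaming session on $n$ uplink-limited nodes can be approximated within a factor $1+\zeta$ by $O(\varepsilon^{-2}n\log n)$ smallest price tree computations, where $\varepsilon=1-(1+\zeta)^{-1/2}$. We give a simpler proof for the same algorithm, the same parameters, and every $\zeta>0$. It rests on one observation: the total weight of the nodes starts below the $(1-\varepsilon)$-th power of each individual weight and ends above it. The accuracy argument needs no separate bounds on the flow and the congestion, no treatment of the last iteration, and no additive error term. The same observation proves their multi-session theorem, with two corrections to its statement and with its scaling of demands made explicit.**

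## I. Introduction

Suppose that a source streams to a set of receivers along several multicast trees at once, and that every node has a limited upload rate. What is the largest total rate the trees can carry? Sengupta et al. [1] call this rate the P2P streaming capacity. Their main theorem reduces its approximation to finding a smallest price tree for given node prices. The reduction works for any set of allowed trees, so it covers arbitrary topologies, degree bounds, and helper nodes.

Their algorithm adapts that of Garg and Könemann [2]. Each of the $n$ nodes has a weight $w_v$, which starts at $\delta$ and grows multiplicatively as the node is used. Flow is sent on smallest price trees until the total weight $D$ reaches 1. The total flow $Y$ is then divided by the largest relative load $\alpha$.

Two kinds of analysis are standard. The first, used in [1] and [2], bounds $Y$ from below and $\alpha$ from above, the latter by controlling how far the last iteration overshoots $D=1$. It then divides the two bounds and solves for $\delta$. The second, found in Young's notes [3] and in the survey of Arora, Hazan, and Kale [4], is the shortest we know. It compares $\alpha$ with $Y$ up to an additive term of order $(\ln n)/\varepsilon$. It absorbs that term by running until $\alpha$ is at least $(\ln n)/\varepsilon^2$. For the stopping rule of [1], a further estimate is needed to show that the run is long enough.

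In this paper we use the potential

$$\Phi=\ln D-(1-\varepsilon)\ln w_v .$$

The initial weights make $\Phi\le0$, and the stopping rule makes $\Phi\ge0$. Hence $\ln D$ gains at least $1-\varepsilon$ times as much as $\ln w_v$. The first gain is controlled by the flow and the second measures the load, so the approximation ratio follows directly. Table I compares the three arguments.

| Step in the accuracy proof | [1], [2] | [3], [4] | Here |
|---|---|---|---|
| Weak duality and one-step growth estimates | yes | yes | yes |
| Bound on the size of $Y$ or $\alpha$ | both | $\alpha$, from the stopping rule | neither |
| Bound on the final overshoot | yes | no | no |
| Remaining work | divide bounds, solve for $\delta$ | absorb additive term | check two signs |

Table I: Steps used by the three analyses.

The algorithms, the first row of Table I, and the method of counting iterations come from [1] and [2]. Without the coefficient $1-\varepsilon$, our $\Phi$ is the relative entropy potential of Freund and Schapire [5] for a point mass. Young [6, Lemma 4] uses a weighted difference of two logarithmic potentials for mixed packing and covering, with an additive initial term and a separate last step. Our contribution is the choice of $\Phi$ that gives both endpoints the right sign, which we have not seen elsewhere. It simplifies the multiplicative weights analysis and uses no result of these papers as a black box.

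Section II describes the model. Section III states the main theorem, and Section IV treats multiple sessions. Section V concludes. Complete proofs appear in the Appendix.

## II. P2P Streaming Model and Capacity Definition

The network has a node set $V$ with $n=|V|\ge2$, and node $v$ has uplink capacity $C(v)>0$. A session has a finite nonempty set $T$ of allowed trees, each with at least one edge. Node $v$ has $m_{v,t}$ children in tree $t$, so rate $y_t$ on that tree uses $m_{v,t}y_t$ of its uplink. The capacity is the largest total rate that respects all uplinks. Table II defines the other quantities we use.

| Symbol | Meaning |
|---|---|
| $p(v)$ | price of node $v$ |
| $Q(t,p)=\sum_v m_{v,t}\,p(v)$ | price of tree $t$ |
| $w_v=C(v)p(v)$ | weight of node $v$ |
| $D=\sum_v w_v$ | total weight |
| $\ell_v=\sum_t m_{v,t}y_t/C(v)$ | load of node $v$ |
| $\alpha=\max_v\ell_v$ | largest load |
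| $u(t)=\min_{v:\,m_{v,t}>0}C(v)/m_{v,t}$ | largest rate that $t$ alone can carry |

Table II: Main notation.

Both algorithms have parameters $0<\varepsilon<1$ and $\delta>0$. They start with zero rates and prices $p(v)=\delta/C(v)$, so that $w_v=\delta$ and $D=n\delta$. They change this state only through the following operation.

> **Send$(t,y)$**, for $0<y\le u(t)$. Add $y$ to $y_t$. For each $v$, put $a_v=m_{v,t}y/C(v)$ and multiply $p(v)$ by $1+\varepsilon a_v$.

The operation adds $a_v\in[0,1]$ to $\ell_v$, and some $a_v$ equals 1 if $y=u(t)$. It increases $D$ by

$$\sum_v\varepsilon a_vw_v=\varepsilon y\,Q(t,p),\tag{1}$$

where the weights and prices are those before the update. Dividing all rates by $\alpha$ always gives a feasible solution.

As in [1], we count arithmetic operations and write $T_{spt}$ for the time to compute a smallest price tree. Send changes only nodes of that tree, so its cost is absorbed in $T_{spt}$.

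## III. Single Session

### A. Problem Formulation

The capacity $r_{\rm opt}>0$ is the value of the linear program

$$\text{maximize }\sum_{t\in T}y_t\quad\text{subject to}\quad\sum_{t\in T}m_{v,t}y_t\le C(v)\ \ \forall v\in V,\qquad y_t\ge0\ \ \forall t\in T.$$

Its dual minimizes $D$ over prices $p\ge0$ such that $Q(t,p)\ge1$ for all $t\in T$.

### B. Algorithm and Performance

In our notation, the algorithm of [1] reads as follows.

> **Primal-Dual Algorithm: Single Session**
>
> 1. While $D<1$, find $t\in T$ minimizing $Q(t,p)$ and perform Send$(t,u(t))$.
> 2. With $Y=\sum_t y_t$, output the rates $y_t/\alpha$ and their sum $r^*=Y/\alpha$.

Appendix A proves the main theorem, which is Theorem 1 of [1].

**Theorem 1.** *Let $\zeta>0$, and set*

$$\varepsilon=1-\frac1{\sqrt{1+\zeta}},\qquad\delta=\frac{1+\varepsilon}{[(1+\varepsilon)n]^{1/\varepsilon}}.$$

*The single-session algorithm outputs a feasible solution with $r^*\ge r_{\rm opt}/(1+\zeta)$. It performs at most $2\varepsilon^{-2}n\ln(2n)$ iterations, and so takes time $O(\varepsilon^{-2}n\log n\cdot T_{spt})$.*

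If each tree found has price at most $\gamma\ge1$ times the minimum, the same proof gives $r^*\ge r_{\rm opt}/(\gamma(1+\zeta))$ with the same iteration bound.

## IV. Multiple Sessions

### A. Problem Formulation

Now $K$ sessions share the uplinks. Session $k$ has a demand $r^k>0$ and its own tree set $T^k$. We regard these sets as disjoint, and loads are summed over all sessions. Let $\lambda_{\rm opt}>0$ be the largest $\lambda$ for which there are nonnegative rates with

$$\sum_{t\in T^k}y_t=\lambda r^k\ \ \forall k,\qquad\sum_k\sum_{t\in T^k}m_{v,t}y_t\le C(v)\ \ \forall v.$$

The smallest price of routing all demands once is

$$\Gamma(p)=\sum_k r^k\min_{t\in T^k}Q(t,p).$$

### B. Algorithm and Performance

The algorithm works in phases, each of which has a size $\mu>0$.

> **Primal-Dual Algorithm: Multiple Sessions**
>
> 1. While $D<1$, run a complete phase. For $k=1,\dots,K$, route $\mu r^k$ units by repeatedly finding a smallest price tree $t\in T^k$ and performing Send$(t,y)$, where $y$ is the smaller of $u(t)$ and the amount still to be routed.
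> 2. With $\Lambda$ the sum of the phase sizes, output the rates $y_t/\alpha$ and $\lambda=\Lambda/\alpha$.

Put $B=4\varepsilon^{-2}\ln\frac{n}{1-\varepsilon}$, which has the same order as $\varepsilon^{-1}\log_{1+\varepsilon}\frac n{1-\varepsilon}$. We consider two schedules for $\mu$.

- The *unit schedule* keeps $\mu=1$. This is the algorithm printed in [1].
- The *doubling schedule* starts at $\mu_0=\delta/\Gamma(p_0)$, where $p_0$ is the initial price vector, and doubles $\mu$ after every $\lceil2B\rceil$ phases. It supplies the scaling step omitted in [1], using the doubling idea of [2].

Appendix B proves the following result.

**Theorem 2.** *Let $\zeta>0$, $\varepsilon=1-(1+\zeta)^{-1/3}$, and $\delta=((1-\varepsilon)/n)^{1/\varepsilon}$. The multi-session algorithm outputs a feasible solution with $\lambda\ge\lambda_{\rm opt}/(1+\zeta)$ in each of these cases:*

1. *with the unit schedule, provided $\lambda_{\rm opt}\ge1$, in time $O((n+K\lambda_{\rm opt})B\,T_{spt})$;*
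2. *with the doubling schedule, for arbitrary positive demands, in time $O((n+K\log K)B\,T_{spt})$.*

The proof in [1] assumes that the instance has been scaled so that $1\le\lambda_{\rm opt}\le2$. Apart from making the scaling explicit, our statement differs from Theorem 2 of [1] in two places.

First, [1] prints $\varepsilon=1-(1-\zeta)^{1/3}$, although its proof calls for $(1-\varepsilon)^{-3}=1+\zeta$. With the printed value and $\zeta<1$, our proof gives $\lambda\ge(1-\zeta)\lambda_{\rm opt}$.

Second, the printed running time omits the term $n$, which does appear in the proof in [1]. The number of tree computations must include this term. Take a source of capacity $n-2$ that reaches one receiver only through $n-2$ parallel helpers of capacity 1, and two identical sessions of demand $(n-2)/2$. Then $\lambda_{\rm opt}=1$ and every tree has $u(t)\le1$, so one unit phase already needs at least $n-2$ computations.

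## V. Conclusion

The accuracy guarantee for P2P streaming capacity follows from weak duality and the signs of one potential at the two ends of the run. The sign argument does not depend on how the trees are chosen or on how far the total weight passes 1. It therefore applies equally when the algorithm stops after a single tree or after a whole multi-session phase.

## Appendix

### A. Correctness and complexity proof: Single session

We use the elementary bounds $x/(1+x)\le\ln(1+x)\le x$ for $x\ge0$. For $0\le x\le\varepsilon<1$, the lower bound is at least $(1-\varepsilon)x$ and also at least $x/2$.

**Lemma 3.** *Suppose $n\delta^\varepsilon\le1$. Over any sequence of Send operations that starts in the initial state and ends with $D\ge1$, the quantity $\ln D$ increases by at least $\varepsilon(1-\varepsilon)^2\alpha$, where $\alpha$ is the final largest load.*

*Proof:* Let $v$ be a node of final load $\alpha$, and put $\Phi=\ln D-(1-\varepsilon)\ln w_v$. At the start, $\Phi=\ln(n\delta^\varepsilon)\le0$. At the end, $\Phi\ge\varepsilon\ln D\ge0$, because $w_v\le D$. Thus $\ln D$ gains at least $1-\varepsilon$ times as much as $\ln w_v$. Each operation adds $\ln(1+\varepsilon a_v)\ge(1-\varepsilon)\varepsilon a_v$ to $\ln w_v$, and these $a_v$ sum to $\alpha$. ∎

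*Proof of Theorem 1:* Every iteration begins with all weights below 1 and multiplies some weight by $1+\varepsilon$. Weights start at $\delta$ and never decrease, so the number of times this happens to any one node is at most

$$1+\log_{1+\varepsilon}\frac1\delta=\frac{\ln((1+\varepsilon)n)}{\varepsilon\ln(1+\varepsilon)}\le\frac{2\ln(2n)}{\varepsilon^2}.$$

Summing over the nodes proves termination and the time bound.

For accuracy, let $(y^\circ_\tau)_{\tau\in T}$ be an optimal solution. In each iteration the chosen tree $t$ has the smallest price, so

$$r_{\rm opt}\,Q(t,p)\le\sum_\tau y^\circ_\tau Q(\tau,p)=\sum_vp(v)\sum_\tau m_{v,\tau}y^\circ_\tau\le D.\tag{2}$$

By (1) and (2), sending $y$ raises $\ln D$ by $\ln(1+\varepsilon yQ(t,p)/D)\le\varepsilon y/r_{\rm opt}$. Since $n\delta^\varepsilon=(1+\varepsilon)^{\varepsilon-1}\le1$, Lemma 3 gives

$$\varepsilon(1-\varepsilon)^2\alpha\le\varepsilon Y/r_{\rm opt}.$$

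The output is feasible by the definition of $\alpha$, and its value is $Y/\alpha\ge(1-\varepsilon)^2r_{\rm opt}=r_{\rm opt}/(1+\zeta)$. ∎

The choice of tree entered only through (2). With $\gamma$-approximate trees we have $(r_{\rm opt}/\gamma)\,Q(t,p)\le D$ instead, which proves the extension stated after Theorem 1.

### B. Correctness and complexity proof: Multiple sessions

Applying the calculation in (2) to an optimal multi-session solution, and summing over the sessions, gives

$$\lambda_{\rm opt}\,\Gamma(p)\le\sum_k\sum_{\tau\in T^k}y^\circ_\tau Q(\tau,p)\le D\tag{3}$$

for all prices $p\ge0$. Every phase is finite, because each of the finitely many trees has $u(t)>0$.

**Lemma 4.** *With the parameters of Theorem 2, a phase of size $\mu\le\lambda_{\rm opt}$ raises $\ln D$ by at most $\varepsilon\mu/((1-\varepsilon)\lambda_{\rm opt})$. At its end, the current largest load and sum of phase sizes satisfy $\alpha\le B$ and $\Lambda\le B\lambda_{\rm opt}$.*

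*Proof:* Let the phase start with total weight $D<1$, and end with prices $p'$, weights $w'_v$, and total weight $D'$. Prices only increase, so each tree used for session $k$ had price at most $\min_{t\in T^k}Q(t,p')$ when it was chosen. By (1) and (3),

$$D'-D\le\varepsilon\mu\,\Gamma(p')\le\varepsilon\mu D'/\lambda_{\rm opt}.$$

Since $\mu\le\lambda_{\rm opt}$, this gives $D'\le D/(1-\varepsilon)$, and therefore

$$\ln\frac{D'}D\le\frac{D'-D}{D}\le\frac{\varepsilon\mu}{(1-\varepsilon)\lambda_{\rm opt}}.$$

Next, every Send adds at least $\varepsilon a_v/2$ to $\ln w_v$, and $w'_v\le D'<1/(1-\varepsilon)$. Hence, for every $v$,

$$\frac{\varepsilon\ell_v}{2}\le\ln\frac{w'_v}{\delta}\le\ln\frac1{1-\varepsilon}+\frac1\varepsilon\ln\frac n{1-\varepsilon}\le\frac{\varepsilon B}{2}.$$

So $\alpha\le B$. The rates divided by $\alpha$ are feasible with value $\Lambda/\alpha$, which gives $\Lambda\le\alpha\lambda_{\rm opt}\le B\lambda_{\rm opt}$. ∎

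*Proof of Theorem 2:* We first show that every phase has $\mu\le\lambda_{\rm opt}$, and count the phases. For the unit schedule this inequality is the hypothesis, and Lemma 4 allows at most $B\lambda_{\rm opt}$ phases.

For the doubling schedule, consider routing $\mu_0r^k$ on an initially cheapest tree of each session $k$. The resulting loads sum to $\mu_0\Gamma(p_0)/\delta=1$, so this routing is feasible. Together with (3), this gives

$$\mu_0\le\lambda_{\rm opt}\le n\mu_0.$$

After $\lceil2B\rceil$ phases of a size $\mu\le\lambda_{\rm opt}$, Lemma 4 gives $2B\mu\le\Lambda\le B\lambda_{\rm opt}$. The doubled size is thus also at most $\lambda_{\rm opt}$. By induction all sizes are, and there are at most $\lceil2B\rceil(1+\log_2n)$ phases.

For either schedule, $n\delta^\varepsilon=1-\varepsilon\le1$. Lemmas 3 and 4 now yield

$$\varepsilon(1-\varepsilon)^2\alpha\le\frac{\varepsilon\Lambda}{(1-\varepsilon)\lambda_{\rm opt}}.$$

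The feasible output therefore has value $\Lambda/\alpha\ge(1-\varepsilon)^3\lambda_{\rm opt}=\lambda_{\rm opt}/(1+\zeta)$.

It remains to count tree computations. Each Send with $y=u(t)$ adds at least 1 to $\sum_v\ell_v\le nB$, so there are at most $nB$ of these. Each phase contains at most $K$ others. The unit schedule thus uses at most $(n+K\lambda_{\rm opt})B$ computations. The doubling schedule uses $O((n+K\log n)B)$, including the $K$ needed to find $\mu_0$. Finally, $K\ln n=K\ln K+K\ln(n/K)\le K\ln K+n$, which gives the stated bound. ∎
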